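# Lower bounds for covariance parameter estimators based on few evaluations of a compactly supported isotropic covariance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a zero-mean isotropic Gaussian random field on $\mathbb R^d$, $d\ge2$, observed at $n$ points of a grid whose random perturbations have a bounded positive density. Its covariance function belongs to a regular, compactly supported parametric family that is accessible only through evaluations. No smoothness in the lag is assumed beyond continuity. We determine, up to logarithmic factors, how many evaluations any estimator needs to be uniformly root-$n$ consistent. An equispaced table needs $n^{1/(d-1)}$ lags, the best table fixed in advance needs $n^{1/d}$, and randomized adaptive evaluation needs $n^{1/(d+1)}$. Above these thresholds, the limit law of exact maximum likelihood is attainable. The lower bounds hold arbitrarily close to a generalized Wendland family with smoothness $\kappa>4$. Below them, every sequence of estimators also fails on some fixed one-parameter family. In particular, the asymptotic normality theorem of Furrer and Hediger, which imposes no rate on the covariance approximation, fails as stated, and no other estimator computed from the same table can restore it.

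*Keywords:* Gaussian random fields, covariance approximations, increasing-domain asymptotics, minimax lower bounds, information-based complexity.

## 1 Introduction

### 1.1 On increasing-domain asymptotics and approximate likelihoods

When observation points keep a minimal distance, maximum likelihood (ML) estimators of covariance parameters are root-$n$ consistent and asymptotically normal under mild conditions [1, 10]. In practice, the likelihood is often approximated. Ogden [12] and Griebel et al. [8] show in general settings that the limit law survives if, among other conditions, the normalized score has error $o(n^{-1/2})$. Kristensen and Salanié [9] reduce the effect of approximation errors by bias corrections and Newton steps. These results concern particular estimators. They leave open whether a different estimator could manage with a much cheaper approximation.

### 1.2 Isotropic covariance functions

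Positive definiteness is itself a regularity condition. Schoenberg [15] showed that a continuous isotropic covariance function on $\mathbb R^d$ has $\lfloor(d-1)/2\rfloor$ derivatives away from the origin. More precisely, radial Fourier transforms behave locally like Fourier series whose coefficients are summable with weight $|m|^{(d-1)/2}$; see Gatesoupe [6]. This structure will determine all the exponents below.

### 1.3 Motivation

Each evaluation of a generalized Wendland function may require a numerical integration, and the exact likelihood needs of order $n$ evaluations for each parameter value. To lower this number, Furrer and Hediger [5] replace the covariance function by a functional approximation, such as the linear interpolant of a table with $N$ lags. Their Theorems 5.4 and A.2 state that the resulting truncated-ML estimator has the limit law of exact ML, however slowly the approximation converges. Three questions follow.

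- How small can $N$ be if we are free to choose the estimator?
- Does the position of the tabulated lags matter?
- Does it help to choose the lags at random, or after seeing the data?

### 1.4 Framework and contribution

We answer these questions for $d\ge 2$ under a quantitative form of the assumptions of [5], with a bounded perturbation density. The table lists the orders of $N$ for uniform root-$n$ consistency.

| Choice of lags | Necessary | Sufficient |
|---|---|---|
| Equispaced | $n^{1/(d-1)}$ | $n^{1/(d-1)}$ |
| Arbitrary, fixed in advance | $n^{1/d}$ | $n^{1/d}\log^4n$ |
| Randomized and adaptive | $(n/\log n)^{1/(d+1)}$ | $n^{1/(d+1)}$ |

If $N$ is of larger order than the last column, our estimator has the limit law of exact ML. In the plane, the three thresholds are $n$, $n^{1/2}$ and $n^{1/3}$, up to logarithms. Thus, in the worst case, an equispaced table must be as large in order as the number of nonzero entries of the covariance matrix.

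The lower bounds apply to all estimators. They allow for the fact that the observations themselves reveal the covariance function at lags that were never evaluated. We are not aware of earlier bounds of this kind for covariance parameters.

Several of our tools are classical. Hiding perturbations between evaluation points, and sampling the residual of an approximation, go back to the complexity theory of integration [3, 11]. The upper bounds also use compressive sensing [4, 13, 14], Fourier sampling along random progressions [7], and Le Cam's discretized one-step method [17, Section 5.7].

### 1.5 Structure of the article

Section 2 fixes the context, and Section 3 states the assumptions. Section 4 contains two intermediate results. The main results are in Section 5 and are applied to generalized Wendland functions in Section 6. Section 7 lists what remains open. Appendix A states supporting results, and Appendix B contains the proofs.

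## 2 Context

### 2.1 Primary notation

Fix $d\ge2$, $\tau\in(0,1/2)$ and $R>\Delta:=1-2\tau$, and put $\alpha:=(d-1)/2$. Let $\Phi$ be the cone of continuous functions $\varphi:[0,\infty)\to\mathbb R$ that vanish on $[R,\infty)$ and for which $\varphi(\|\cdot\|)$ is positive semi-definite on $\mathbb R^d$. The parameter space $\Theta\subset\mathbb R^p$ is a compact box with nonempty interior. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

Fix an integer $P>R$ and a smooth real function $\chi$, compactly supported in $(0,P)$, with $\chi=1$ on $[\Delta,R]$. Functions on $[0,P)$ are identified with their periodic extensions when we take Fourier series. For $f(t)=\sum_{m\in\mathbb Z}\hat f_me^{\mathrm i\lambda_mt}$, where $\lambda_m=2\pi m/P$, set
$$\|f\|_{L^2}^2=\sum_m|\hat f_m|^2,\qquad \|f\|_{\mathcal W}=\sum_m(1+|m|)^\alpha|\hat f_m|.$$
The weight is submultiplicative, so $\|fg\|_{\mathcal W}\le\|f\|_{\mathcal W}\|g\|_{\mathcal W}$.

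Constants $C$ may change from line to line. They depend only on the objects fixed in this section and on the constant $K$ of Section 3.

### 2.2 Random sampling scheme

As in [1, 5], the locations are $S_i=v_i+\tau X_i$. Here $(v_i)$ enumerates $\mathbb N_+^d$ so that its first $I^d$ terms form $\{1,\dots,I\}^d$ for every $I$. The $X_i$ are independent, with a common strictly positive density on $[-1,1]^d$. We assume in addition that this density is bounded.

Put $t_{ij}=\|S_i-S_j\|$. For a family $\varphi=\{\varphi_\theta:\theta\in\Theta\}\subset\Phi$, let $\Sigma_\theta=[\varphi_\theta(t_{ij})]_{i,j\le n}$. Under the model $(\varphi,\theta_0)$, we observe $S=(S_1,\dots,S_n)$ and a vector $Z$ with conditional law $\mathcal N(0,\Sigma_{\theta_0})$.

Let $\mathcal L=\{(i,j):i\ne j,\ t_{ij}<R\}$. Distinct locations are at least $\Delta$ apart, and each index has a bounded, deterministic set of possible partners in $\mathcal L$. Hence, for matrices $A$ supported on $\mathcal L$ and the diagonal,
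$$\|A\|_2\le C\max_{i,j}|A_{ij}|.\tag{1}$$
Each $t_{ij}$ has density at most $C$ on $[0,R]$, and disjoint pairs give independent lags. Therefore, for bounded measurable $g$,
$$\mathbb E\sum_{\mathcal L}g(t_{ij})^2\le Cn\int_0^Rg^2,\qquad \operatorname{Var}\sum_{\mathcal L}g(t_{ij})\le C\,\mathbb E\sum_{\mathcal L}g(t_{ij})^2.\tag{2}$$

## 3 Regularity conditions and evaluation schemes

### 3.1 Regularity conditions on the family of covariance functions

Let $\mathcal F_K$ be the class of models $(\varphi,\theta_0)$ that satisfy the following assumption with a given constant $K$.

**Assumption 3.1.**

1. Each $\varphi_\theta$ belongs to $\Phi$. The function $\varphi_\theta(t)$ and its partial derivatives in $\theta$ up to order three are bounded in absolute value by $K$.
2. The spectral density is strictly positive and jointly continuous in the parameter and the frequency. The eigenvalues of $\Sigma_\theta$ are at least $1/K$, for all $n$, all $\theta$ and all possible locations.
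3. The distance from $\theta_0$ to $\partial\Theta$ is at least $1/K$. For $n\ge K$ and $\theta\in\Theta$,
$$n^{-1}\mathbb E\|\Sigma_\theta-\Sigma_{\theta_0}\|_F^2\ge\|\theta-\theta_0\|^2/K.$$

**Remark 3.1.** Suppose that a family in $\Phi$ satisfies Assumptions A.1, 5.1 and 5.2 of [5] at an interior point $\theta_0$. Then the model belongs to some $\mathcal F_K$. Indeed, the eigenvalue bound follows from the condition on the spectral density and the minimal spacing [2, Theorem 5]. For large $n$, the left side in condition 3 is at least half of
$$(\varphi_\theta-\varphi_{\theta_0})^2(0)+\sum_{z\in\mathbb Z^d\setminus\{0\}}\mathbb E(\varphi_\theta-\varphi_{\theta_0})^2(\|z+\tau(X_1-X_2)\|).$$
The two identifiability assumptions of [5] say that this finite sum is positive for $\theta\neq\theta_0$ and has a positive definite Hessian at $\theta_0$. Compactness gives condition 3.

### 3.2 Evaluation schemes

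An estimator is a measurable function of $(S,Z)$, an independent random seed, and the values of the family supplied by one of the following schemes. The budget $N$ is a positive integer.

- **(E) Equispaced table.** The values $\varphi_\theta(j/N)$ are available for all $j\ge0$ and all $\theta$. At most $RN+1$ of these lags are relevant.
- **(F) Fixed table.** Deterministic lags $t_1,\dots,t_N$ are chosen, possibly depending on $n$. The values $\varphi_\theta(t_j)$ are available for all $\theta$.
- **(A) Adaptive evaluation.** At most $N$ values $\varphi_\theta(t)$ are requested in turn. Each pair $(\theta,t)$ may depend measurably on the data, the seed and the earlier answers.

The estimator may depend on the class of models under consideration. Its other computations are unrestricted. To each scheme we attach a loss factor $\rho=\rho(n,N)$ and an accuracy $r_N$:

| Scheme | $\rho$ | $r_N^2$ |
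|---|---|---|
| (E) | $(n/N^{d-1})^{1/d}$ | $N^{-(d-1)}$ |
| (F) | $n^{1/d}/N$ | $(N/\log^4N)^{-d}$ |
| (A) | $(n/\log n)^{1/(d+1)}/N$ | $N^{-(d+1)}$ |

## 4 Fourier coefficients and traces

The first lemma describes the regularity that positive definiteness imposes at positive lags. Its second part shows that there is no further regularity to exploit.

**Lemma 4.1.**

(a) Every $\varphi\in\Phi$ satisfies $\|\chi\varphi\|_{\mathcal W}\le C\varphi(0)$.

(b) Let $a_m\ge0$ and $a:=\sum_m(1+|m|)^\alpha a_m<\infty$. There is $k\in\Phi$ with $k(0)\le Ca$ such that $k+\chi f\in\Phi$ for every real periodic $f$ that vanishes on $[R,P]$ and satisfies $|\hat f_m|\le a_m$ for all $m$.

In (b), one function $k$ serves all admissible $f$. Evaluating it therefore reveals nothing about $f$.

The second lemma concerns the traces that appear in likelihood equations.

**Lemma 4.2.** Let $\varphi\in\Phi$ be deterministic with $\varphi(0)\le K$, and put $\Sigma=[\varphi(t_{ij})]$. Let $W$ be a symmetric matrix, computed from $S$, with $\|W\|_2\le1$. For each scheme and all large $N$, there is a rule with budget $N$ that approximates $n^{-1}\operatorname{tr}(W\Sigma)$ with mean squared error at most $Cr_N^2$. In scheme (F), the table does not depend on $\varphi$ or $W$.

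## 5 Estimators based on few evaluations

### 5.1 Lower bounds

We perturb a reference family $\phi$ by a covariance function $G$ that does not depend on the parameter, and write $\phi+G=\{\phi_\theta+G:\theta\in\Theta\}$. This leaves all parameter derivatives unchanged and preserves conditions 2 and 3 of Assumption 3.1.

**Assumption 5.1.** We have $(\phi,\theta_*)\in\mathcal F_K$, and there is a unit vector $v$ such that, for $0<\delta\le1/K$,
$$\phi_{\theta_*+\delta v}(0)=\phi_{\theta_*}(0),\qquad\|\chi(\phi_{\theta_*+\delta v}-\phi_{\theta_*})\|_{\mathcal W}\le K\delta.$$

The typical choice of $v$ is the direction of a range parameter.

**Theorem 5.1.** Suppose that Assumption 5.1 holds, and let $\varepsilon>0$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\hat\theta_n$ be any estimator based on (E), (F) or (A), with $\rho\ge1$. Then there are $G\in\Phi$ with $G(0)\le\varepsilon$ and $\theta_0\in\{\theta_*,\theta_*+2c\sqrt{\rho/n}\,v\}$ such that, under $(\phi+G,\theta_0)$,
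$$\mathbb P\Big(|\langle v,\hat\theta_n-\theta_0\rangle|\ge c\sqrt{\rho/n}\Big)\ge\frac13.$$

The unfavourable model in Theorem 5.1 depends on $n$. For affine families, a single model suffices.

**Theorem 5.2.** Let $\Theta=[0,1]$. Suppose that $\phi_\theta$ is affine in $\theta$ and satisfies Assumption 5.1 with $\theta_*=1/2$. Let $(\hat\theta_n)$ be any sequence of estimators based on one of the three schemes, with $\limsup_n\rho(n,N_n)=\infty$. For every $\varepsilon>0$, there are $G\in\Phi$ with $G(0)\le\varepsilon$ and $\theta_0\in[1/2,3/4]$, both independent of $n$, such that $n^{1/2}(\hat\theta_n-\theta_0)$ is not bounded in probability under $(\phi+G,\theta_0)$.

### 5.2 Root-$n$ consistency and asymptotic normality

Write $\Sigma=\Sigma_{\theta_0}$, let $\partial_a\Sigma$ be the derivative in $\theta_a$ at $\theta_0$, and put $W_a^0=\Sigma^{-1}(\partial_a\Sigma)\Sigma^{-1}$. The normalized score and Fisher information of the exact likelihood are
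$$(\Psi_n^0)_a=\frac1{2n}\operatorname{tr}\big(W_a^0(ZZ^{\mathrm t}-\Sigma)\big),\qquad(\Lambda_n)_{ab}=\frac1{2n}\operatorname{tr}(W_a^0\,\partial_b\Sigma).$$

**Theorem 5.3.** Fix $K$ and one of the three schemes, with budgets $N=N_n$ such that $r_N=O(n^{-1/2})$. There are estimators based on this scheme such that, along every sequence of models in $\mathcal F_K$,
$$\hat\theta_n-\theta_0=\Lambda_n^{-1}\Psi_n^0+O_{\mathbb P}(r_N)+o_{\mathbb P}(n^{-1/2})=O_{\mathbb P}(n^{-1/2}).$$
If $r_N=o(n^{-1/2})$, then $n^{1/2}\Lambda_n^{1/2}(\hat\theta_n-\theta_0)\to\mathcal N(0,I_p)$ in distribution.

For a fixed model, $\Lambda_n$ converges to the matrix $\Lambda$ of [1, 5]. The limit law of $n^{1/2}(\hat\theta_n-\theta_0)$ is then $\mathcal N(0,\Lambda^{-1})$, as for exact ML.

## 6 Example of application: Generalized Wendland functions

Let $\kappa>4$ and $\nu\ge(d+1)/2+\kappa$, as in [5]. Define
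$$\phi_{\nu,\kappa}(r)=\frac1{\mathrm B(2\kappa,\nu+1)}\int_r^1u(u^2-r^2)^{\kappa-1}(1-u)^\nu\,du\quad(0\le r<1),$$
and $\phi_{\nu,\kappa}(r)=0$ for $r\ge1$. Put $\phi_\theta(t)=\sigma^2\phi_{\nu,\kappa}(t/\beta)$, where $\theta=(\sigma^2,\beta)$ ranges over a box $\Theta\subset(0,\infty)\times(\Delta,R]$. For $\varepsilon>0$ and a closed ball $\Theta_0$ of positive radius in the interior of $\Theta$, let
$$\mathcal U_\varepsilon=\{(\phi+G,\theta_0):G\in\Phi,\ G(0)\le\varepsilon,\ \theta_0\in\Theta_0\}.$$

**Proposition 6.1.** For large $K$, we have $\mathcal U_\varepsilon\subset\mathcal F_K$. On every class between these two, the following statements hold.

- Under (E), a uniformly root-$n$ consistent estimator exists if and only if $\liminf N_n/n^{1/(d-1)}>0$.
- Under (F), its existence requires $\liminf N_n/n^{1/d}>0$. It is guaranteed by $\liminf N_n/(n^{1/d}\log^4n)>0$.
- Under (A), its existence requires $\liminf N_n/(n/\log n)^{1/(d+1)}>0$. It is guaranteed by $\liminf N_n/n^{1/(d+1)}>0$.

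**Example 6.1 (Linear interpolation).** Take $\Delta<\beta_1<\beta_2\le R$ and
$$\phi_\theta(t)=\theta\,\phi_{\nu,\kappa}(t/\beta_1)+(1-\theta)\,\phi_{\nu,\kappa}(t/\beta_2),\qquad\theta\in[0,1].$$
The two components agree at zero and differ on $(0,\beta_2)$. They have the smoothness established in Section B.4, so Theorem 5.2 applies.

For any $G\in\Phi$, the family $\phi+G$ satisfies Assumptions A.1, 5.1 and 5.2 of [5]. Its linear interpolants at the lags $j/N$ are affine in $\theta$, are supported in $[0,R+1]$, and converge uniformly together with their parameter derivatives. They therefore satisfy Assumption A.2 of [5].

The corresponding truncated-ML estimator, with a measurable choice of minimizer, is based on scheme (E). Let $N_n\to\infty$ with $N_n=o(n^{1/(d-1)})$. Theorem 5.2 gives a fixed model under which this estimator is not root-$n$ consistent. The same holds for any other estimator that uses this table.

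**Remark 6.1.** Consequently, Theorems 5.4 and A.2 of [5] need an additional rate condition. Their proof treats the estimator as a zero of the conditionally centred score $\widetilde G_{n,N}$, whereas it is a zero of the uncentred score. The example does not contradict the consistency theorem of [5] or its results on exact ML.

## 7 Discussion and outlook

Without smoothness assumptions in the lag, the exponent of the required number of evaluations depends only on the dimension and on how the lags are chosen.

The exponents are sharp, but two logarithmic gaps remain: a factor $\log^4n$ for (F) and a factor $(\log n)^{1/(d+1)}$ for (A). We have also not shown that the error $\sqrt{\rho/n}$ is attainable below the thresholds.

Our bounds concern methods that access the family through its values. A method designed for one known analytic function can use more than that. Finally, we have counted evaluations only, and not the cost of linear algebra or of the recovery procedures.

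## Appendix A Supporting results

**Lemma A.1.** Let $B<\infty$ be given, and let $N$ be large. Every real periodic $f$ with $\|f\|_{\mathcal W}\le B$ has a continuous real approximation $\tilde f$ of each of the following kinds. Here $C$ may depend on $B$.

(i) From the values at the points $j/N$, with $\|f-\tilde f\|_{L^2}^2\le CN^{-(d-1)}$.

(ii) From the values at $N$ fixed points that do not depend on $f$, with $\|f-\tilde f\|_{L^2}^2\le C(N/\log^4N)^{-d}$.

(iii) From the values at at most $20N$ random points, with $\mathbb E\|f-\tilde f\|_{L^2}^2\le CN^{-d}$.

For $J\subset\{1,\dots,M\}$, let $\mathbf 1_J\in\mathbb R^M$ be its indicator vector, and let $\mathbf 1$ be the vector of ones. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma A.2.** Let $(\xi,Z)$ have a positive density $q$ on $\mathbb R^M\times\mathbb R^n$. Assume that $q$ is continuously differentiable in $\xi$, with integrable derivatives $\partial_jq$. A deterministic procedure receives $Z$ and adaptively reads coordinates of a vector $\zeta\in\mathbb R^M$. For $i=0,1$, let $Q_i$ be the law of its output when $\zeta=\xi-i\delta\mathbf 1$. Let $J$ be the set of coordinates read when $\zeta=\xi$. Then
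$$\mathrm{KL}(Q_0,Q_1)\le\mathbb E\Big[\log\frac{q(\xi,Z)}{q(\xi+\delta\mathbf 1_J,Z)}+\delta\sum_{j\in J}\partial_j\log q(\xi,Z)\Big].$$

**Lemma A.3.** Given $K$ and $\varepsilon>0$, there are $b\in(0,1)$ and $n_0$ such that the following holds. Fix $n\ge n_0$ and a scheme, including its table if it has one, with $\rho\ge1$. Put $\delta=b^2\sqrt{\rho/n}$. Let $\gamma$ be real and periodic, with $\gamma=0$ on $[R,P]$ and $\|\gamma\|_{\mathcal W}\le K$.

Then there are random $G_0,G_1\in\Phi$ with $G_i(0)\le\varepsilon$ and the following property. Let $\phi$ be any family in $\Phi$ that obeys the eigenvalue bound of Assumption 3.1, and let $\theta^0,\theta^1\in\Theta$ satisfy
$$\phi_{\theta^1}(0)=\phi_{\theta^0}(0),\qquad\chi(\phi_{\theta^1}-\phi_{\theta^0})=\delta\gamma\ \text{ on }[0,P).\tag{3}$$
For any estimator based on the scheme, its laws under $(\phi+G_i,\theta^i)$, $i=0,1$, averaged over $G_i$, are within $1/3$ in total variation.

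## Appendix B Proofs

### B.1 Proof of results in Section 4

**Proof of Lemma 4.1.** Let $\Omega(\|x\|)$ be the Fourier transform of the uniform probability measure on the unit sphere. The standard Bessel asymptotics [16, Section 1.2] give
$$\Omega(u)=e^{\mathrm iu}b_+(u)+e^{-\mathrm iu}b_-(u),\qquad|b_\pm^{(j)}(u)|\le C_j(1+u)^{-\alpha-j}\quad(u\ge0).$$
Let $\psi$ be either $\chi(t)$ or $t^{d-1}\chi(t)$. Its support avoids zero, so every derivative of $t\mapsto\psi(t)b_\pm(st)$ is $O((1+s)^{-\alpha})$. Integration by parts yields, for $s\ge0$,
$$\Big|\int\psi(t)\Omega(st)e^{\pm\mathrm i\lambda_mt}dt\Big|\le CH_m(s),\qquad H_m(s):=(1+s)^{-\alpha}\big(1+\big|s-|\lambda_m|\big|\big)^{-d-2}.\tag{4}$$

(a) By Schoenberg's representation [15], $\varphi(t)=\int\Omega(st)\,dF(s)$ for a nonnegative measure $F$ of mass $\varphi(0)$. Since $1+|\lambda_m|\le(1+s)(1+|s-|\lambda_m||)$, we have $\sum_m(1+|m|)^\alpha H_m(s)\le C$ for all $s$. Integrating (4) against $F$ proves the claim.

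(b) Put $H(\omega)=\sum_ma_mH_m(\|\omega\|)$ for $\omega\in\mathbb R^d$. By polar coordinates and (4), the Fourier transform of $(\chi f)(\|\cdot\|)$ is bounded in modulus by $CH$. Because $d-1-\alpha=\alpha$, we have $\int H\le Ca$. Moreover, $H(\omega)\le CH(\omega')$ whenever $\|\omega-\omega'\|\le1$.

Fix $\varphi_*\in\Phi$ with a strictly positive spectral density $f_*$, for instance a Wendland function. The last inequality gives $H\le C\,H*f_*$. Let $k$ have spectral density $C_1H*f_*$. Then $k$ is the product of $\varphi_*$ and a continuous isotropic covariance function, so $k\in\Phi$ and $k(0)\le CC_1a$.

For a sufficiently large constant $C_1$, the Fourier transform of $(k+\chi f)(\|\cdot\|)$ is nonnegative and integrable. This function is continuous and vanishes at distances at least $R$. Hence $k+\chi f\in\Phi$. ∎

**Proof of Lemma 4.2.** Put $f=\chi\varphi$. Then
$$\frac1n\operatorname{tr}(W\Sigma)=\frac{\varphi(0)}n\operatorname{tr}W+\frac1n\sum_{\mathcal L}W_{ij}f(t_{ij}).$$
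Evaluate $\varphi(0)$. By Lemma 4.1(a), Lemma A.1 applies to $f$. Use its part (i), (ii) or (iii) for (E), (F) or (A), respectively, spending at most half of the budget in the last two cases. Replace $f$ by $\tilde f$ in the display. The squared error is at most
$$V:=Cn^{-1}\sum_{\mathcal L}(f-\tilde f)^2(t_{ij}).$$
Since $\tilde f$ is independent of $S$, (2) gives $\mathbb EV\le C\,\mathbb E\|f-\tilde f\|_{L^2}^2$. This settles (E) and (F).

For (A), assume that $\mathcal L$ is nonempty, since otherwise there is no error. Draw $N'=\lfloor N/3\rfloor$ independent uniform pairs $(i_l,j_l)$ from $\mathcal L$, and add
$$\frac{|\mathcal L|}{nN'}\sum_{l=1}^{N'}W_{i_lj_l}(f-\tilde f)(t_{i_lj_l}).$$
Given $S$ and $\tilde f$, the result is unbiased and has variance at most $CV/N$. Its mean squared error is therefore at most $CN^{-d-1}$. ∎

### B.2 Proof of results in Appendix A

**Proof of Lemma A.1.** It suffices to construct complex approximations and take real parts.

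(i) Use trigonometric interpolation at the $PN$ points $j/N$ of one period. Aliasing shows that the absolute sum of the Fourier coefficients of the error is at most $2\sum_{|m|\ge PN/2}|\hat f_m|\le CN^{-\alpha}$.

(ii) We use the following case of the restricted isometry theorem for bounded orthonormal systems ([4, Theorem 12.31], after [14]). There is an absolute constant $C_0$ such that, if $N\ge C_0s\log^4(2N^2+1)$, some points $t_1,\dots,t_N$ satisfy
$$\tfrac12\|g\|_{L^2}\le\Big(N^{-1}\sum_j|g(t_j)|^2\Big)^{1/2}\le2\|g\|_{L^2}\tag{5}$$
for every trigonometric polynomial $g$ with at most $2s$ frequencies, all in $[-N^2,N^2]$. Take $s$ of order $N/\log^4N$.

Let $\tilde f$ minimize the $L^2$ norm among the functions of $\mathcal W$-norm at most $B$ that agree with $f$ at these points. This set is compact and convex. Split the coefficients of $f-\tilde f$ with $|m|\le N^2$ into blocks of size $s$, in order of decreasing modulus, and call the resulting polynomials $g_0,g_1,\dots$. Let $g_\infty$ contain the remaining frequencies, so that $\sup|g_\infty|\le CN^{-2\alpha}\le CN^{-d/2}$.

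The coefficients outside $g_0$ have absolute sum at most $Cs^{-\alpha}$. Each coefficient of $g_j$ is bounded by the mean modulus in the preceding block. Hence
$$\sum_{2\le j<\infty}\|g_j\|_{L^2}\le Cs^{-\alpha-1/2}=Cs^{-d/2}.$$
Since $f-\tilde f$ vanishes at the chosen points, (5) gives
$$\|g_0+g_1\|_{L^2}\le4\sum_{2\le j<\infty}\|g_j\|_{L^2}+2\sup|g_\infty|.$$
Together, these bounds prove (ii).

(iii) Subtract from $f$ its trigonometric interpolant at $2N+1$ equispaced points, and call the residual $g$. Put $w_m=\max(1,|m|/N)^\alpha$ and $\mu=2BN^{-\alpha-1}$. By aliasing,
$$\sum_mw_m|\hat g_m|\le N\mu.$$
For $U$ uniform on $[0,P)$, define
$$y_m=\frac1N\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)g(lU)e^{-\mathrm i\lambda_mlU}=\sum_{m'}\hat g_{m'}\Big|\frac1N\sum_{l=0}^{N-1}e^{\mathrm i\lambda_{m'-m}lU}\Big|^2.$$
The squared modulus equals $1$ for $m'=m$ and has mean $1/N$ otherwise. Thus $\mathbb E|y_m-\hat g_m|\le\mu$.

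Repeat this nine times independently. Let $\bar y_m$ be formed from the medians of the real and imaginary parts. By Markov's inequality, $e_m:=|\bar y_m-\hat g_m|$ satisfies $\mathbb P(e_m>x\mu)\le Cx^{-5}$.

Estimate $\hat g_m$ by $\bar y_m$ if $|\bar y_m|>2\mu w_m$, and by zero otherwise. Only finitely many terms are kept, since $(\bar y_m)$ is bounded and $w_m\to\infty$. There are three cases.

- If $e_m\le\mu w_m$ and the term is kept, then $|\hat g_m|\ge\mu w_m$. The squared error is at most $\mu w_m|\hat g_m|$.
- If $e_m\le\mu w_m$ and the term is discarded, then $|\hat g_m|\le3\mu w_m$. The squared error is at most $3\mu w_m|\hat g_m|$.
- If $e_m>\mu w_m$, the squared error is at most $9e_m^2$.

Since $3\alpha>1$, the expected total squared error is at most
$$3N\mu^2+C\mu^2\sum_mw_m^{-3}\le CN\mu^2\le CN^{-d}.$$
Adding back the interpolant gives $\tilde f$. We have used at most $2N+1+9(2N-1)\le20N$ values. ∎

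**Proof of Lemma A.2.** Fix $z$, and let $J(\zeta)$ be the set of coordinates read on input $\zeta$. Changing unread coordinates changes neither $J$ nor the output. Hence the map
$$\zeta\mapsto\zeta-\delta\mathbf 1_{J(\zeta)^c}$$
acts as a translation of each set $\{J=A\}$ onto itself. It preserves Lebesgue measure and the output.

For $i=1$, the input has density $q(\zeta+\delta\mathbf 1,z)$. After this change of variables, $Q_1$ is also the law of the output under the density $q(\zeta+\delta\mathbf 1_{J(\zeta)},z)$. The data processing inequality bounds $\mathrm{KL}(Q_0,Q_1)$ by the expectation of the logarithm in the statement.

The remaining term has mean zero. Indeed, the decision to read coordinate $j$ is made before its value is seen. Thus $1_{\{j\in J\}}$, as a function of $(\xi,z)$, does not depend on $\xi_j$. Integrating first in $\xi_j$ gives $\int1_{\{j\in J\}}\partial_jq=0$. ∎

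**Proof of Lemma A.3.** Constants $C$ in this proof do not depend on $b$. Since $\rho\le n^{1/d}$ for $n\ge3$, we have $\delta\le b^2n^{-1/4}$. By (3),
$$\phi_{\theta^1}-\phi_{\theta^0}=\delta\chi\gamma\quad\text{on }\{0\}\cup[\Delta,\infty).\tag{6}$$

Fix a smooth $\psi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. For $M\ge2$ and $1\le j\le M$, let $\psi_j$ be the $P$-periodization of $\psi(Mt/P-j)$. At any point, at most two of these functions are nonzero. For $x\in\mathbb R^M$, put
$$u_x=\sum_jx_j\psi_j,\qquad x^\sharp(m)=\sum_jx_je^{-2\pi\mathrm imj/M}.$$
The rapid decay of the Fourier transform of $\psi$ gives
$$|\widehat{(u_x)}_m|\le CM^{-1}(1+|m|/M)^{-d-2}|x^\sharp(m)|.\tag{7}$$
The mean of $|x^\sharp|^2$ over a period is $\|x\|^2$. By Cauchy–Schwarz, $\|u_x\|_{\mathcal W}\le CM^\alpha\|x\|$.

*Step 1: schemes (E) and (F).* We find a real periodic $u$ that equals one at all tabulated lags in $[0,P)$ and satisfies
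$$\|u\|_{L^2}^2\le C/\rho,\qquad\delta\|u\|_{\mathcal W}\le Cb^2.\tag{8}$$

For (E), take $L=\lfloor\rho\rfloor$ and $u(t)=L^{-1}\sum_{l=1}^L\cos(2\pi lNt)$. Then $\|u\|_{L^2}^2=1/(2L)$ and
$$\delta^2\|u\|_{\mathcal W}^2\le Cb^4\rho^dN^{d-1}/n=Cb^4.$$

For (F), take $M=\lceil n^{1/d}\rceil$. Let $x$ be the indicator of the at most $2N$ indices $j$ for which $\psi_j$ is nonzero at a tabulated lag, and put $u=u_x$. Then $\|u\|_{L^2}^2\le4N/M$ and
$$\delta^2\|u\|_{\mathcal W}^2\le Cb^4\rho M^{d-1}N/n\le Cb^4.$$
This proves (8) in both cases.

Apply Lemma 4.1(b) to the moduli of the coefficients of $\delta\gamma(1-u)$, and set
$$G_0=k+\delta\chi\gamma(1-u),\qquad G_1=k.$$
Both functions belong to $\Phi$, and $G_i(0)\le Cb^2$. The families $\phi+G_0$ and $\phi+G_1$ have the same table.

By (6), the difference $D$ of the two true covariance matrices has entries $\delta\gamma(t_{ij})u(t_{ij})$ on $\mathcal L$ and vanishes elsewhere. For centred Gaussian laws whose covariance eigenvalues are at least $1/K$, the divergence is at most $K^2\|D\|_F^2/2$. By (2) and (8), the divergence between the two laws of $(S,Z)$ is therefore at most $Cn\delta^2/\rho=Cb^4$. For small $b$, Pinsker's inequality proves the claim.

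*Step 2: the perturbation for scheme (A).* Put
$$M=\lceil(n/\log n)^{1/(d+1)}\rceil,\qquad s^2=b^2M/n,\qquad\xi\sim\mathcal N(0,s^2I_M),$$
with $\xi$ independent of $S$.

Let $B_j=[(\chi\gamma\psi_j)(t_{il})]_{i,l}$. By (1), there is a constant $c_0>0$ such that $\|\sum_jx_jB_j\|_2\le1/(2K)$ whenever $\max_j|x_j|\le2c_0$. Gaussian tail bounds show that the event
$$\mathcal E=\Big\{\max_j|\xi_j|\le c_0,\quad\max_m|\xi^\sharp(m)|\le4s\sqrt{M\log n}\Big\}$$
has probability tending to one.

On $\mathcal E$, (7) bounds the coefficients of both $u_\xi$ and $u_\xi-\delta$ by the deterministic sequence
$$Cb\sqrt{\log n/n}\,(1+|m|/M)^{-d-2}+\delta1_{\{m=0\}}.$$
Its sum with weights $(1+|m|)^\alpha$ is at most $Cb\sqrt{M^{d+1}\log n/n}+\delta\le Cb$. Convolve this sequence with $(|\hat\gamma_m|)$ and apply Lemma 4.1(b). We obtain a deterministic $k\in\Phi$ with $k(0)\le Cb$ such that
$$G_i:=k+\chi\gamma\,u_{\xi-i\delta\mathbf 1}\in\Phi\quad\text{on }\mathcal E.$$
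Off $\mathcal E$, put $G_i=0$.

Let $\Sigma_*$ be the covariance matrix of $\phi_{\theta^0}+k$. By (6), on $\mathcal E$ the data have covariance $\Sigma_*+\sum_j\xi_jB_j$ under both hypotheses. Each evaluation is determined by at most two coordinates of $\xi-i\delta\mathbf 1$.

We pass to an auxiliary experiment that is defined for every $\xi$. Fix a smooth function $h$ with $|h|\le2c_0$, bounded first and second derivatives, and $h(x)=x$ for $|x|\le c_0$. Let $Z$ have conditional covariance
$$\Gamma(\xi)=\Sigma_*+\sum_jh(\xi_j)B_j,$$
whose eigenvalues are at least $1/(2K)$. Answer evaluations with $\phi_\theta+k+\chi\gamma u_{\xi-i\delta\mathbf 1}$. This experiment agrees with the original one on $\mathcal E$. It therefore changes each law by at most $\mathbb P(\mathcal E^c)$ in total variation.

*Step 3: the divergence for scheme (A).* Condition on $S$ and the seed, and apply Lemma A.2, with $|J|\le2N$. Write
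$$\Gamma=\Gamma(\xi),\qquad\Gamma'=\Gamma(\xi+\delta\mathbf 1_J),\qquad D=\Gamma'-\Gamma,\qquad Y=\Gamma^{-1}Z.$$
We have $\log\det(\Gamma^{-1}\Gamma')\le\operatorname{tr}(\Gamma^{-1}D)$ and
$$\Gamma'^{-1}-\Gamma^{-1}=-\Gamma^{-1}D\Gamma^{-1}+\Gamma^{-1}D\Gamma'^{-1}D\Gamma^{-1}.$$
Put $T_j=\frac12\{Y^{\mathrm t}B_jY-\operatorname{tr}(\Gamma^{-1}B_j)\}$. The Gaussian log-likelihood $\ell$ then satisfies
$$\ell(\Gamma)-\ell(\Gamma')\le-\sum_{j\in J}\{h(\xi_j+\delta)-h(\xi_j)\}T_j+K\|DY\|^2.$$

Define
$$\mathcal L_j=\{(i,l)\in\mathcal L:\psi_j(t_{il})\ne0\},\qquad U_j=\sum_{(i,l)\in\mathcal L_j}(1+Y_l^2).$$
Then $|T_j|\le CU_j$. Each row of $D$ has boundedly many nonzero entries, so $\|DY\|^2\le C\delta^2\sum_{j\in J}U_j$. Also,
$$\partial_j\log q=-\xi_j/s^2+h'(\xi_j)T_j.$$
The terms of first order in $\delta$ therefore cancel in Lemma A.2. Averaging over $S$ and the seed, and using convexity of the divergence, gives
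$$\mathrm{KL}\le CN\delta^2\big(s^{-2}+\mathbb E\max_jU_j\big).\tag{9}$$

Given $(S,\xi)$, the vector $Y$ is centred Gaussian with covariance of norm at most $2K$. Hence the conditional mean and variance of $U_j$ are both at most $C|\mathcal L_j|$. By (2), the mean and variance of $|\mathcal L_j|$ are at most $Cn/M$. Bounding each maximal deviation by the square root of the sum of squared deviations yields
$$\mathbb E\max_jU_j\le Cn/M+C\sqrt n\le Cn/M.$$
Thus (9) is at most $CN\delta^2n/(b^2M)\le Cb^2$.

The total variation distance in the original experiment is consequently at most $Cb+2\mathbb P(\mathcal E^c)$. Choose $b$ small and then $n_0$ large. ∎

### B.3 Proof of results in Section 5

**Proof of Theorem 5.1.** Apply Lemma A.3 with $\theta^0=\theta_*$, $\theta^1=\theta_*+\delta v$ and $\gamma$ defined by (3). This is allowed for large $n$, since $\delta\le n^{-1/4}$.

The events $\{|\langle v,\hat\theta_n-\theta^i\rangle|<\delta/2\}$, $i=0,1$, are disjoint. Hence the two error probabilities, averaged over $G_i$, sum to at least $2/3$. For some $i$ and some realization of $G_i$, the error probability is at least $1/3$. Take $c=b^2/2$. ∎

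**Proof of Theorem 5.2.** Since the family is affine, (3) holds for every pair $\theta^1=\theta^0+\delta$ with the same function $\gamma=\chi(\phi_1-\phi_0)$.

For $l\ge1$, let $b_l$ be the constant of Lemma A.3 for the tolerance $2^{-l}\varepsilon$. Choose increasing $n_l$, large enough for that lemma, such that $\delta_l=b_l^2\sqrt{\rho(n_l,N_{n_l})/n_l}$ satisfies
$$\delta_l\le2^{-l-2},\qquad n_l^{1/2}\delta_l\ge l.$$
Let $(G_{l,0},G_{l,1})$ be the corresponding random functions, independent across $l$. Let $I_l$ be independent fair bits, independent of these functions. Put
$$G=\sum_lG_{l,I_l},\qquad\theta_0=\frac12+\sum_lI_l\delta_l.$$
The first series converges uniformly, so $G\in\Phi$ and $G(0)\le\varepsilon$. Also, $\theta_0\in[1/2,3/4]$.

Fix $l$ and condition on all variables with other indices. The family $\phi+\sum_{j\ne l}G_{j,I_j}$ obeys the eigenvalue bound, and (3) holds for the two possible values of $\theta_0$. By Lemma A.3, the random number
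$$\pi_l=\mathbb P_{(\phi+G,\theta_0)}\big(|\hat\theta_{n_l}-\theta_0|\ge\delta_l/2\big)$$
has expectation at least $1/3$.

The reverse Fatou lemma gives $\mathbb E\limsup_l\pi_l\ge1/3$. Hence some realization of $(G,\theta_0)$ has $\limsup_l\pi_l\ge1/3$. Since $n_l^{1/2}\delta_l\to\infty$, this realization proves the theorem. ∎

**Proof of Theorem 5.3.** Fix any sequence of models in $\mathcal F_K$. Put $Q=(p+4)(d+1)$ and $\eta=n^{-1/(2Q)}$. In all three schemes, the hypothesis implies
$$\eta^{-p-4}=n^{1/(2d+2)}=o(N).$$
If an operation below is undefined, the estimator returns a fixed point. The bounds below show that this has probability tending to zero.

We use Le Cam's discretization argument. If a random point lies in $a_n\mathbb Z^p$ and is within $O_{\mathbb P}(a_n)$ of $\theta_0$, then, with arbitrarily high probability, it belongs to a deterministic set of bounded cardinality. Bounds in probability that hold uniformly at such deterministic points therefore hold at the random point.

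*Step 1: a pilot estimator.* By Lemma 4.1(a) and $\alpha\ge1/2$, the functions $\varphi_\theta$ are uniformly Hölder continuous of order $1/2$ on $[\Delta,R]$. For each $\theta\in\Theta\cap\eta\mathbb Z^p$, evaluate $\varphi_\theta$ at zero and on a common $\eta^4$-net of $[\Delta,R]$ with $O(\eta^{-4})$ points. Under (E), choose this net among the lags $j/N$. The cost is $O(\eta^{-p-4})=o(N)$.

Nearest-neighbour interpolation gives matrices $\bar\Sigma_\theta$, supported on $\mathcal L$ and the diagonal, with $\|\bar\Sigma_\theta-\Sigma_\theta\|_2\le C\eta^2$. Let $\vartheta_1$ minimize
$$n^{-1}\big(\|\bar\Sigma_\theta\|_F^2-2Z^{\mathrm t}\bar\Sigma_\theta Z\big)$$
over the parameter grid.

Up to a term independent of $\theta$, this criterion has mean $n^{-1}\mathbb E\|\bar\Sigma_\theta-\Sigma\|_F^2$. Its variance is $O(1/n)$, by (2) and the variance formula for Gaussian quadratic forms. Its maximal deviation from its mean over the grid is thus $O_{\mathbb P}(\eta^{-p/2}n^{-1/2})=o_{\mathbb P}(\eta^2)$. Comparing with a grid point nearest to $\theta_0$ and using condition 3 of Assumption 3.1, we obtain $\vartheta_1-\theta_0=O_{\mathbb P}(\eta)$.

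*Step 2: an estimating equation.* Let $\mathrm e_a$ be the coordinate vectors of $\mathbb R^p$, and define
$$A=\bar\Sigma_{\vartheta_1},\qquad A_a=\frac{\bar\Sigma_{\vartheta_1+\eta\mathrm e_a}-A}{\eta},\qquad W_a=A^{-1}A_aA^{-1},\qquad\bar\Lambda_{ab}=\frac{\operatorname{tr}(W_aA_b)}{2n}.$$
By (1) and Taylor's formula, for large $n$,
$$\|W_a\|_2\le C,\qquad\|W_a-W_a^0\|_2=O_{\mathbb P}(\eta),\qquad\bar\Lambda=\Lambda_n+O_{\mathbb P}(\eta).$$

The matrix $\Lambda_n$ dominates a fixed positive multiple of $[n^{-1}\operatorname{tr}(\partial_a\Sigma\,\partial_b\Sigma)]_{a,b}$. Letting $\theta\to\theta_0$ in condition 3 shows that the mean of this last matrix is at least $I_p/K$. By (2), its entries have variance $O(1/n)$. Hence $\Lambda_n^{-1}$ and $\bar\Lambda^{-1}$ are bounded with probability tending to one.

Define
$$\Psi_a(\theta)=\frac1{2n}\operatorname{tr}\big(W_a(ZZ^{\mathrm t}-\Sigma_\theta)\big).$$
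If $\vartheta_1$ is replaced by a deterministic grid point within $O(\eta)$ of $\theta_0$, then $\Psi(\theta_0)-\Psi_n^0$ is conditionally centred with variance $O(\eta^2/n)$. Discretization therefore gives $\Psi(\theta_0)=\Psi_n^0+O_{\mathbb P}(\eta n^{-1/2})$. By Taylor's formula, for any $\vartheta\in\Theta$ with $\vartheta-\theta_0=O_{\mathbb P}(\eta)$,
$$\vartheta+\bar\Lambda^{-1}\Psi(\vartheta)=\theta_0+\Lambda_n^{-1}\Psi_n^0+O_{\mathbb P}\big(\eta\|\vartheta-\theta_0\|+\eta n^{-1/2}\big).\tag{10}$$
Here $\Psi_n^0=O_{\mathbb P}(n^{-1/2})$, since it is conditionally centred with covariance $\Lambda_n/n$.

*Step 3: finitely many updates.* For $l=1,\dots,Q$, compute an approximation $\tilde\Psi(\vartheta_l)$ by applying Lemma 4.2 to the $p$ traces $\operatorname{tr}(W_a\Sigma_{\vartheta_l})$. Under (E), use the given table. Under (F), use one table with $\lfloor N/2\rfloor$ lags. Under (A), give each trace the budget $\lfloor N/(2pQ)\rfloor$. Together with Step 1, this respects the total budget for large $n$.

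For $l<Q$, let $\vartheta_{l+1}$ be a point of $\Theta\cap\eta^{l+1}\mathbb Z^p$ nearest to $\vartheta_l+\bar\Lambda^{-1}\tilde\Psi(\vartheta_l)$. Finally, put
$$\hat\theta_n=\vartheta_Q+\bar\Lambda^{-1}\tilde\Psi(\vartheta_Q).$$

Suppose that $\vartheta_l-\theta_0=O_{\mathbb P}(\eta^l)$. Discretization of the pair $(\vartheta_1,\vartheta_l)$ and Lemma 4.2 give
$$\tilde\Psi(\vartheta_l)-\Psi(\vartheta_l)=O_{\mathbb P}(r_N).$$
Since $r_N=O(n^{-1/2})$ and $n^{-1/2}=\eta^Q$, (10) yields $\vartheta_{l+1}-\theta_0=O_{\mathbb P}(\eta^{l+1})$ for $l<Q$. By induction, $\vartheta_Q-\theta_0=O_{\mathbb P}(n^{-1/2})$. One more application of (10) proves the stated expansion.

For a unit vector $x$, the variable $n^{1/2}x^{\mathrm t}\Lambda_n^{-1/2}\Psi_n^0$ has, given $S$, the form $\sum_i\mu_i(g_i^2-1)$ with independent standard normal $g_i$. Its conditional variance is one, and $\max_i|\mu_i|=O_{\mathbb P}(n^{-1/2})$. Lyapunov's theorem and the Cramér–Wold device give the normal limit. ∎

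### B.4 Proof of results in Section 6

**Proof of Proposition 6.1.** The substitution $u=r+(1-r)y$ gives, for $r>0$,
$$\phi_{\nu,\kappa}(r)=\frac{(1-r)_+^{\nu+\kappa}}{\mathrm B(2\kappa,\nu+1)}\int_0^1u(u+r)^{\kappa-1}y^{\kappa-1}(1-y)^\nu\,dy.$$
The integral is analytic in $r>0$, and $\nu+\kappa>\alpha+9$. Hence $\chi\,\partial_\beta\phi_\theta$ has $\lfloor\alpha\rfloor+2$ continuous derivatives in $t$, bounded uniformly on $\Theta$. Its $\mathcal W$-norm is therefore uniformly bounded. Also, $\phi_\theta(0)$ does not depend on $\beta$. This gives both displayed conditions of Assumption 5.1 with $v=(0,1)$.

By [5, Proposition 6.1], the family has bounded parameter derivatives up to order three and a strictly positive, jointly continuous spectral density.

For identifiability, suppose that $\phi_\theta=\phi_{\theta_0}$ on an interval just to the right of $\Delta$. By analyticity, the equality extends to $(0,\Delta]$. Letting $t\to0$ identifies the variance, and strict monotonicity of $\phi_{\nu,\kappa}$ on $[0,1]$ then identifies the range. Likewise, a relation $a_1\partial_{\sigma^2}\phi_{\theta_0}+a_2\partial_\beta\phi_{\theta_0}=0$ on such an interval forces first $a_1=0$ and then $a_2=0$. Remark 3.1 and compactness of $\Theta_0$ now give $\mathcal U_\varepsilon\subset\mathcal F_K$ for large $K$.

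If one of the necessary conditions fails, then $\rho\to\infty$ along a subsequence. Theorem 5.1, with $\theta_*$ the centre of $\Theta_0$, excludes uniform root-$n$ consistency on $\mathcal U_\varepsilon$. Each sufficient condition gives $r_N=O(n^{-1/2})$, so Theorem 5.3 applies on $\mathcal F_K$. ∎
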